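# A Short Convergence Proof for Sparse-SignSGD with Majority Vote, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ${\sf S}^3$GD-MV, each worker transmits the signs of its $K$ largest gradient components, and a server takes a majority vote. Park and Lee stated a non-convex convergence bound for this method. We show that the bound is false under their stated assumptions, so it cannot be proved at that strength. We then give a short proof of the same inequality, with the same constants, under either of two additional conditions. The first consists of the premises that their proof uses but their statement omits. The second is symmetric log-concave noise, with the constant $\epsilon$ of the bound in an explicit range. With no additional condition, we obtain the same bound with a larger noise coefficient, which is optimal within a factor of 12 for $\epsilon=0$ and $K/N\le 1/100$.

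## 1 Introduction

Exchanging gradients is a major cost of distributed training. SignSGD with majority vote reduces each component to one bit [2]. The ${\sf S}^3$GD-MV algorithm of Park and Lee [1] goes further: each of $M$ workers votes on only the $K$ largest of its $N$ components.

Put $\gamma=K/N$ and $\kappa=1+\epsilon/\sqrt\gamma$, where $0\le\epsilon\le1$. For $U\sim{\sf Binomial}(M,\gamma)$, let

$$\alpha=\mathbb P[U\ge1],\qquad \beta=\sum_{u=1}^M\frac{\mathbb P[U=u]}{\sqrt u}.$$

In the notation recalled below, Theorem 1 of [1] asserts that

$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|\bar{\mathbf g}^t\|_1\right]\le\frac1{\sqrt T}\left[\sqrt{\|\mathbf L\|_1}\left(\frac{f^0-f^\star}{\alpha}+\frac12\right)+\frac\beta\alpha\,\frac2\kappa\,\|\boldsymbol\sigma\|_1\right].\tag{1}$$

The assumptions of [1] do not imply (1), even for $\epsilon=0$, where it is weakest. This paper therefore falls short of the printed statement, as any correct proof must. We repair the hypotheses and prove (1) by a shorter route.

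### 1.1 Related Works

**Sparse voting:** The proof in [1] uses four lemmas, a Chernoff bound in relative entropy, and the comparison $(4q)^{u/2}\le q/\sqrt u$. Here $q$ bounds the error probability of a vote and $u$ counts the voters. That proof applies the variance bound to components already selected for transmission, and it supposes $q<1/4$. Neither premise follows from the assumptions. Even when both are granted, the comparison fails for $u=1,2$. Another exponential bound for ternary votes appears in [5].

**Dense voting:** The closest earlier argument is that of Bernstein et al. [2], [3], for $K=N$ and symmetric unimodal noise. We take from them the descent argument and the application of Cantelli's inequality to the vote. They control a single sign by Gauss's inequality, which has two cases. We use one formula, in the spirit of [4, Lemma 1]. Deriving such tail bounds from Khintchine's representation is a known technique [9]. The counting step in our Theorem 2 also appears in [6, Lemma 5.1].

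**Failure of sign methods:** Skewed noise [2], [7] and heterogeneous data [8] are known to defeat sign methods. Our dense counterexample builds on the observation about skewness in [2]. Our sparse counterexample exploits top-$K$ selection itself.

### 1.2 Contributions

- We prove (1) under corrected hypotheses (Theorem 1). Under the premises used in [1], the whole proof is Markov's inequality, Cantelli's inequality and a telescoping sum. It needs no exponential estimate, and it treats all voter counts and unequal error probabilities at once.
- We show that top-$K$ selection cannot make a sign less reliable under symmetric log-concave noise. This gives (1) with no restriction on the signal-to-noise ratio.
- We prove a replacement for (1) under the original assumptions (Theorem 2), and give counterexamples that limit further improvement (Proposition 1).

No result of [1] is used.

## 2 ${\sf S}^3$GD-MV Algorithm

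This section fixes notation and illustrates the effect of selection.

### 2.1 Preliminary

The workers minimize a differentiable function $f:\mathbb R^N\to\mathbb R$ from a fixed point $\mathbf x^0$. Write $\bar{\mathbf g}^t=\nabla f(\mathbf x^t)$ and $f^t=f(\mathbf x^t)$. The operator ${\sf TopK}$ keeps the $K$ entries of largest magnitude and sets the others to zero. Signs are taken entrywise, with ${\sf sgn}(0)=0$.

### 2.2 Algorithm

**Workers:** At iteration $t$, worker $m$ computes a mini-batch gradient $\tilde{\mathbf g}_m^t$. With memory weight $\eta\ge0$ and $\mathbf e_m^0=\mathbf 0$, it forms

$$\mathbf g_m^t=\tilde{\mathbf g}_m^t+\eta\mathbf e_m^t,\qquad \mathbf e_m^{t+1}=\mathbf g_m^t-{\sf TopK}(\mathbf g_m^t),$$

and transmits $\mathbf v_m^t={\sf sgn}({\sf TopK}(\mathbf g_m^t))$.

**Server:** The model is updated by

$$\mathbf d^t={\sf sgn}\Big(\sum_{m=1}^M\mathbf v_m^t\Big),\qquad \mathbf x^{t+1}=\mathbf x^t-\delta\,\mathbf d^t.$$

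As in [1], the batch size is $T$ and $\delta=1/\sqrt{T\|\mathbf L\|_1}$ throughout.

### 2.3 How Selection Changes a Vote

**Example 1:** Let $N=10$ and $K=1$. Suppose one uniformly chosen component equals $-8$ and the other nine equal $2$. Each component has mean $1$ and has the correct sign with probability $0.9$. Nevertheless, every transmitted sign is wrong.

**Example 2:** Suppose a component is Gaussian with mean $\mu>0$ and variance $s^2$. Given that its magnitude is $y$, the odds of a correct sign are $e^{2\mu y/s^2}$. Here selecting large magnitudes helps.

The quantity to control is thus the error probability of a sign *given that it is transmitted*.

## 3 Convergence Rate Analysis

We state the assumptions, two lemmas and the convergence results. The proofs are collected in Section 5.

### 3.1 Assumptions

**Assumption 1 (Lower bound).** $f(\mathbf x)\ge f^\star$ for all $\mathbf x$.

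**Assumption 2 (Smoothness).** For some nonzero vector $\mathbf L\ge\mathbf 0$ and all $\mathbf x,\mathbf y$,

$$|f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle|\le\sum_n\frac{L_n}2(y_n-x_n)^2.$$

**Assumption 3 (Gradient noise).** Given $\mathbf x^t$, the workers are independent, $\mathbf g_m^t$ has mean $\bar{\mathbf g}^t$, and $g_{m,n}^t$ has variance at most $\sigma_n^2/T$.

**Assumption 4 (Uniform selection).** $\mathbb P[v_{m,n}^t\ne0\mid\mathbf x^t]=\gamma$ for all $t,m,n$.

These are the assumptions of [1], with the conventions of its proofs written out: independent workers, a common mean, and variance divided by the batch size. As in [1], they concern the error-compensated gradients.

In [1], $\epsilon$ is the constant in a lower bound on the selection threshold. Accordingly, we call $\epsilon$ *admissible* if, almost surely,

$$|g_{m,n}^t|\ge\frac\epsilon{\sqrt\gamma}\,|\bar g_n^t|\quad\text{whenever }v_{m,n}^t\ne0.\tag{2}$$

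The value $\epsilon=0$ is always admissible. For a component with $\bar g_n^t\ne0$, abbreviate

$$\mu=|\bar g_n^t|,\qquad s=\frac{\sigma_n}{\sqrt T},\qquad q=\frac s{\kappa\mu}.$$

The next assumption is the repair.

**Assumption 5 (Transmitted noise).** One of the following holds almost surely, for all $t,m,n$ with $\bar g_n^t\ne0$.

- **(a)** The constant $\epsilon$ is admissible, $\mathbb E[(g_{m,n}^t-\bar g_n^t)^2\mid\mathbf x^t,\,v_{m,n}^t\ne0]\le s^2$, and $q\le1/4$.
- **(b)** Given $\mathbf x^t$ and the other components of $\mathbf g_m^t$, the noise $g_{m,n}^t-\bar g_n^t$ has an even log-concave density with variance at most $s^2$. Moreover, $\kappa\le2/\sqrt3$, that is, $\epsilon\le(2/\sqrt3-1)\sqrt\gamma$.

Alternative (a) lists the premises of the proof in [1]. Alternative (b) covers independent Gaussian, Laplace or uniform noise components. It allows arbitrarily small gradients and does not require (2).

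### 3.2 Convergence Rate of ${\sf S}^3$GD-MV

In both lemmas, Assumptions 3–5 are in force. We fix $t,n$, condition on $\mathbf x^t$, and suppose $\bar g_n^t\ne0$. Let

$$Y_m={\sf sgn}(\bar g_n^t)\,v_{m,n}^t,\qquad p_m=\mathbb P[Y_m=-1\mid Y_m\ne0].$$

**Lemma 1 (One vote).** *Every worker satisfies $1-2p_m\ge r$, where $r=\sqrt{1-q}$ under (a) and $r=1/\sqrt{1+4q^2}$ under (b).*

**Lemma 2 (The majority).** *Conditionally on the set of voters $\{m:Y_m\ne0\}$ being a given set of size $u\ge1$, the probability that $\sum_mY_m\le0$ is at most $q/\sqrt u$.*

Averaging over the set of voters produces $\alpha$ and $\beta$, and gives the main result.

**Theorem 1 (Non-convex convergence rate).** *Under Assumptions 1–5, inequality (1) holds.*

Without Assumption 5, only the noise coefficient changes.

**Theorem 2 (Rate under the original assumptions).** *Under Assumptions 1–4, for every admissible $\epsilon$, inequality (1) holds with $\beta/\alpha$ replaced by $\sqrt{2/\gamma}$. If the conditional second-moment bound in (a) also holds, then $\sqrt{2/\gamma}$ can be replaced by $\sqrt2$.*

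### 3.3 Special Cases

#### 3.3.1 No sparsification

For $\gamma=1$ we have $\alpha=1$ and $\beta=1/\sqrt M$. Alternative (b) then gives the majority-vote bound of [2], with $\sqrt3$ in place of $2$. By Section 3.4, a symmetric unimodal noise density suffices here.

#### 3.3.2 Small $\gamma$

The optimal sparsity in [1, Corollary 1] is derived with $\epsilon$ fixed and $\gamma$ small, so that $\kappa$ is large. The premises of the proof in [1] exclude this regime. Indeed, (2) forces $|g_{m,n}^t-\bar g_n^t|\ge(\kappa-2)\mu$ on transmission. Under (a), this gives $(\kappa-2)\mu\le s\le\kappa\mu/4$, and hence $\kappa\le8/3$. Theorem 2 has no such restriction.

### 3.4 Random-$K$ Sparsification

Suppose each worker instead selects a uniformly random $K$-subset, independently of everything else. Selection then leaves the error probability of a sign unchanged, so estimate (4) below already proves Lemma 1 with $\kappa=2/\sqrt3$. That estimate needs only a symmetric unimodal noise density.

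For such noise, under Assumptions 1–3, inequality (1) holds with $2/\kappa$ replaced by $\sqrt3$. This implies the bound in [1, Theorem 2] for that noise class.

## 4 Counterexamples

The following instances show why the statement in [1] must be changed.

**Proposition 1.** *There are instances satisfying Assumptions 1–4, with convex $f$ and mini-batches of $T$ independent, identically distributed samples, as follows.*

1. *For every $M\ge1$ and rational $\gamma\le1/100$, there is an instance with $\eta=0$ on which (1) fails for all $\epsilon\ge0$. Moreover, any coefficient $c(M,\gamma)$ that can replace $\beta/\alpha$ at $\epsilon=0$ satisfies $c(M,\gamma)\ge1/\sqrt{72\gamma}$.*
2. *For $\gamma=1$, every $\eta$ and all large $M$, there is an instance on which (1) fails for all $\epsilon\ge0$.*
3. *For every $K\le N$, there is an instance with the noise shape in (b) on which (1) fails for all $\epsilon\ge22\sqrt\gamma$.*

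By part 1, the coefficient $\sqrt{2/\gamma}$ in Theorem 2 is within a factor of 12 of the best possible at $\epsilon=0$, for every $M$ and $\gamma\le1/100$. By part 3, the range of $\epsilon$ in (b) has the best possible order.

## 5 Proofs of Theorems and Lemmas

We use three classical facts. The last two are needed only for alternative (b).

- **Cantelli's inequality.** If $S$ has mean $a>0$ and variance $w$, then $\mathbb P[S\le0]\le w/(w+a^2)$.
- **Khintchine's representation** [9, Lemma A.1]. A variable with an even unimodal density has the law of $WZ$, where $W>0$ and $Z$ are independent and $Z$ is uniform on $[-1,1]$.
- **Log-concave tails** [10]. If $\xi$ has a log-concave density, then $y\mapsto\mathbb P[\xi>y]$ is log-concave.

### 5.1 Proof of Lemma 1

By symmetry, take $\bar g_n^t=\mu>0$. Write $g_{m,n}^t=\mu+\xi$.

**Under (a).** By (2), a wrong vote requires $\xi\le-\kappa\mu$. Markov's inequality gives

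$$p_m\le\frac{\mathbb E[\xi^2\mid Y_m\ne0]}{\kappa^2\mu^2}.\tag{3}$$

Thus $p_m\le q^2\le q/4$, and $1-2p_m\ge1-q/2\ge\sqrt{1-q}$.

**Under (b).** Condition also on the other components of $\mathbf g_m^t$, and put $Q(y)=\mathbb P[\xi>y]$. An even log-concave density is unimodal, so $\xi$ has the law of $WZ$, with $\mathbb E W^2\le3s^2$. By Jensen's inequality,

$$1-2Q(\mu)=\mathbb E\min\Big\{1,\frac\mu W\Big\}\ge\mathbb E\frac\mu{\sqrt{\mu^2+W^2}}\ge\frac\mu{\sqrt{\mu^2+3s^2}}\ge r.\tag{4}$$

The last step uses $3s^2/\mu^2=3\kappa^2q^2\le4q^2$.

Let $\rho$ be the $K$th largest magnitude among the other components, with $\rho=0$ if $K=N$. The worker casts a correct vote with probability $Q(\rho-\mu)$ and a wrong vote with probability $Q(\rho+\mu)$.

The points $\rho-\mu$ and $\mu$ lie in $[-\mu,\rho+\mu]$ and have the same sum as its endpoints. Log-concavity of $Q$ therefore gives

$$Q(\rho+\mu)\,Q(-\mu)\le Q(\rho-\mu)\,Q(\mu).$$

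Substituting $Q(-\mu)=1-Q(\mu)$ and applying (4), we obtain

$$Q(\rho+\mu)\le\frac{1-r}2\,\big[Q(\rho-\mu)+Q(\rho+\mu)\big].$$

Averaging over the other components yields $\mathbb P[Y_m=-1]\le\frac{1-r}2\,\mathbb P[Y_m\ne0]$. ∎

### 5.2 Proof of Lemma 2

Fixing the set of voters imposes a separate condition on each worker. The $u$ votes therefore remain independent, with values $\pm1$ and means $1-2p_m\ge r>0$. Their sum $S$ has mean at least $ur$ and variance at most $u(1-r^2)$. By Cantelli's inequality,

$$\mathbb P[S\le0]\le\frac{1-r^2}{1-r^2+ur^2}=\begin{cases}\dfrac q{q+(1-q)u}&\text{under (a)},\\[2ex]\dfrac{4q^2}{4q^2+u}&\text{under (b)}.\end{cases}$$

Under (a), the denominator is at least $(1+u)/2\ge\sqrt u$. Under (b), it is at least $4q\sqrt u$. Both expressions are thus at most $q/\sqrt u$. ∎

### 5.3 Proof of Theorem 1

Condition on $\mathbf x^t$. By Assumptions 3 and 4, the number of voters on component $n$ has the law of $U$. A component with no voter does not move, so $\mathbb E[(d_n^t)^2]\le\alpha$. Since ${\sf sgn}(S)\ge1-2\cdot\mathbf 1_{\{S\le0\}}$, Lemma 2 gives

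$$\mathbb E[\bar g_n^td_n^t]\ge\mu\sum_{u=1}^M\mathbb P[U=u]\Big(1-\frac{2q}{\sqrt u}\Big)=\alpha|\bar g_n^t|-\frac{2\beta\sigma_n}{\kappa\sqrt T}.\tag{5}$$

The resulting bound also holds trivially when $\bar g_n^t=0$. By Assumption 2,

$$\mathbb E[f^{t+1}-f^t\mid\mathbf x^t]\le-\alpha\delta\|\bar{\mathbf g}^t\|_1+\frac{2\beta\delta\|\boldsymbol\sigma\|_1}{\kappa\sqrt T}+\frac{\alpha\delta^2}2\|\mathbf L\|_1.$$

Take expectations, sum over $t<T$, use $f^T\ge f^\star$, and divide by $\alpha\delta T$:

$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|\bar{\mathbf g}^t\|_1\right]\le\frac{f^0-f^\star}{\alpha\delta T}+\frac{\delta\|\mathbf L\|_1}2+\frac{2\beta\|\boldsymbol\sigma\|_1}{\alpha\kappa\sqrt T}.$$

With $\delta=1/\sqrt{T\|\mathbf L\|_1}$, this is (1). ∎

### 5.4 Proof of Theorem 2

Assumptions 3 and 4 give $\mathbb E[\xi^2\mid Y_m\ne0]\le s^2/\gamma$. Inequality (3) used only admissibility, so $p_m\le q^2/\gamma$.

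Given a nonempty set of voters, $S\le0$ means that at least half of them are wrong. By Markov's inequality, this has probability at most

$$\min\{1,\,2q^2/\gamma\}\le q\sqrt{2/\gamma}.$$

Hence (5), and the rest of Section 5.3, hold with $\alpha\sqrt{2/\gamma}$ in place of $\beta$. Under the conditional second-moment bound we have $p_m\le q^2$, and the factor $1/\gamma$ disappears. ∎

### 5.5 Proof of Proposition 1

**The objective.** Let $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-1/2$ otherwise. Put $f(\mathbf x)=\phi(\sum_nx_n)$ and $z^t=\sum_nx_n^t$. Since $\phi'$ is 1-Lipschitz, Assumptions 1 and 2 hold with $f^\star=0$ and $L_n=N$.

In each instance below, the workers sample independently, and the noise is centered, exchangeable across components, and has a joint density. All components of $\nabla f$ are equal, so Assumption 4 holds at every point. The value $s=\sigma_n/\sqrt T$ does not depend on $n$.

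Divide (1) by $N$. Since $\bar{\mathbf g}^t=\mathbf 1$ whenever $z^t\ge1$, that inequality would imply

$$\mathbb P[z^t\ge1\text{ for all }t<T]\le\frac1{\sqrt T}\Big(\frac{f^0}\alpha+\frac12\Big)+\frac\beta\alpha\,\frac{2s}\kappa.\tag{6}$$

**The samples for parts 1 and 2.** Start at $z^0=1$, so that $f^0=1/2$. A sample consists of a uniform index $J\in\{1,\dots,N\}$ and an independent uniform vector $\boldsymbol\omega\in[-\frac16,\frac16]^N$. For a parameter $a\ne0$, its loss is

$$f(\mathbf x)+a\Big(\sum_nx_n-Nx_J+\langle\boldsymbol\omega,\mathbf x\rangle\Big).$$

The sample gradient is unbiased, and each component has variance $a^2(N-1+\frac1{108})$. We may thus take $s=|a|\sqrt{N/T}$. If index $n$ occurs $h$ times in a worker's batch and $z^t\ge1$, then

$$\Big|\tilde g_{m,n}^t-\Big(1+a-\frac{aN}Th\Big)\Big|\le\frac{|a|}6.\tag{7}$$

**Part 1.** Take $\eta=0$, $T=2K$ and $a=6\gamma$, so that $s=\sqrt{18\gamma}$. By (7), a component with $h=0$ lies in $(0,1+7\gamma]$, while one with $h\ge1$ is at most $-2+7\gamma$. If a batch contains at least $K$ distinct indices, all its transmitted signs are therefore negative.

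A batch fails to contain $K$ distinct indices with probability at most $\binom NK\gamma^{2K}\le(e\gamma)^K$. So, with probability at least $1-2KM(e\gamma)^K$, none of the $MT$ batches fails. On this event, induction shows that $z^t$ never decreases.

Let $K\to\infty$ with $\gamma$ and $M$ fixed. The left side of (6) tends to $1$. Since $\beta\le\alpha$ and $\kappa\ge1$, the right side is at most $2\sqrt{18\gamma}+o(1)$, and $2\sqrt{18\gamma}<0.85$. Thus (1) fails. With $c$ in place of $\beta/\alpha$ and $\kappa=1$, the same limit forces $1\le2c\sqrt{18\gamma}$.

**Part 2.** Take $K=N=16$, $T=4$ and $a=-2$, so that $s=4$. The memory vanishes for every $\eta$ because $K=N$. By (7), a component is negative when $h=0$, which has probability $(15/16)^4>3/4$.

As $M\to\infty$, with probability tending to $1$, a strict majority of workers have $h=0$ for each of the 64 pairs $(t,n)$. On this event $z^t$ increases at every step. The left side of (6) tends to $1$, while the right side is at most $1/2+8/\sqrt M$.

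**Part 3.** Take $M=1$, $\eta=0$ and $z^0=1+\gamma\sqrt T/2$. Let the mini-batch noise have independent components with the Laplace density $\frac18e^{-|y|/4}$, so that $s=\sqrt{32}$. This law is infinitely divisible. It is therefore the law of an average of $T$ independent, identically distributed centered samples of variance $32T$.

Shifting the density by $2$ changes it by a factor of at most $e^{1/2}$. In the notation of Section 5.1, this gives $Q(\rho-1)\le e^{1/2}Q(\rho+1)$. Hence, while $z^t\ge1$,

$$\mathbb E[v_{1,n}^t\mid\mathbf x^t]\le\gamma\tanh(1/4)\le\gamma/4.$$

Until it falls below $1$, the process $z^t$ is thus a random walk whose steps have size at most $\gamma/\sqrt T$ and mean at least $-\gamma/(4\sqrt T)$. To fall below $1$ within $T$ steps, the walk must deviate from its mean by at least $\gamma\sqrt T/4$. Kolmogorov's maximal inequality bounds this probability by $16/T$.

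As $T\to\infty$, the left side of (6) tends to $1$. For $\kappa\ge23$, the right side is at most $1/2+2\sqrt{32}/23+o(1)$, whose limit is less than $1$. ∎

## 6 Conclusion

The bound of Park and Lee does not follow from their stated assumptions, because selection and skewed noise can each make the votes systematically wrong. Under the premises their proof uses, it follows from two second-moment inequalities and a telescoping sum. The same voting argument covers symmetric log-concave noise, for $\epsilon$ up to a constant multiple of $\sqrt\gamma$. Under the original assumptions alone, the rate $T^{-1/2}$ survives, but for small $\gamma$ the worst-case noise coefficient has order $\sqrt{N/K}$, whatever the number of workers.
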